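\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{titlesec}
\titleformat*{\section}{\large\bfseries\sffamily}
\titleformat*{\subsection}{\small\bfseries\sffamily}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\begin{document}
\begin{center}
{\large Error expansions for normal-gamma kernel density estimators by dominated convergence}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give a short proof of the bias, variance and mean integrated squared error expansions for the two normal-gamma kernel estimators of Bandyopadhyay and Modak (2018) on $\Re\times[0,\infty)$. We assume their smoothness and integrability conditions and the finiteness of the integrals in the expansions. Both estimators are treated together, with no partition of the support into boundary and interior regions. The proof shows that their variance constant $1/(4\pi\sqrt e)$ must be replaced by $1/(4\pi)$.
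\end{abstract}
\vspace{.1in}
keywords: Normal-gamma kernel, Gamma kernel, Mean integrated squared error, Maximal function.

\section{Introduction}
Suppose that $\mathbf X_1,\ldots,\mathbf X_n$ is a random sample from an unknown density $f$ on $S=\Re\times[0,\infty)$, and that $f$ is estimated by
\begin{equation}\label{est}
\hat f(\x)=\frac1n\sum_{i=1}^nK_\x(\mathbf X_i),
\end{equation}
where $K_\x$ is a density on $S$ concentrated near $\x$. Letting the shape of the kernel vary with $\x$ is a standard remedy for boundary bias (see Chen, 2000, for the half-line; Bouezmarni and Rombouts, 2010, and Kokonendji and Som\'e, 2018, for several variables). For the gamma kernel, risk rates over H\"older classes are also available (Ouimet, 2026). Bandyopadhyay and Modak (2018), hereafter BM, introduce two estimators with normal-gamma ($NG$) kernels, and their main result is the expansion of the bias, the variance and the mean integrated squared error (MISE). They approximate the variance in four regimes by a lemma of Brown and Chen (1999), cut the support into matching regions, and integrate the pointwise expansions without bounding the integrated remainders.

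We replace these steps by dominated convergence. The scaled bias is dominated by a maximal function, a device borrowed from $L^p$ approximation theory (see, for example, Ditzian and Totik, 1987, Chapter 9). The variance is integrated in $\x$ first, as is customary for convolution kernels (see, for example, Wand and Jones, 1995; Kabgani and Lotfian, 2026). The interior variance constant printed in BM is too small by a factor $\sqrt e$, and we prove their result with that constant corrected.

Section \ref{s2} collects what is needed about the gamma factor, and obtains in passing the MISE of BM's two product estimators with a non-negative classical kernel. Section \ref{s3} proves the result for $NG$ kernels, and Section \ref{s4} compares the two proofs. The elementary estimates are proved in the Appendix.

\section{Gamma smoothing and product kernels}\label{s2}
Write $\partial_j=\partial/\partial x_j$, and let $\|\cdot\|$ be the $L^2$ norm. As in BM, assume throughout that (i) $f$ is twice continuously differentiable on $S$ and (ii) $\partial_1f$, $\partial_2f$ and $x_2\partial_2^2f$ belong to $L^2(S)$. Then $f\in L^2(S)$, and $f$ is bounded as soon as $\partial_1^2f$ is square integrable over $|x_1|\ge1$ (see Appendix A.1). The bandwidths $b_1,b_2$ tend to zero at arbitrary rates.

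Let $G_a$ have the gamma density $g_a(v)=v^{a-1}e^{-v}/\Gamma(a)$, and put $u=x_2/b_2$. In each of BM's four estimators, $K_\x$ is the density of
\begin{equation}\label{rep}
\bxi=(\xi_1,\xi_2)=(x_1+\sigma Z,\ b_2G_\alpha),
\end{equation}
where $Z$ is symmetric and independent of $G_\alpha$, the scale $\sigma$ may depend on $\x$ and $\xi_2$, and $\alpha=\alpha(u)$ is as follows.
\begin{center}
\begin{tabular}{cclc}\hline
Estimator&Kernel&$\alpha(u)$&$m$\\\hline
$\hat f_1$&product&$u+1$&1\\
$\hat f_2$&product&$u^2/4+1$ if $u<2$, and $u$ otherwise&0\\
$\hat f_3$&$NG$&$u+2$&2\\
$\hat f_4$&$NG$&$u^2/9+2$ if $u<3$, and $u$ otherwise&0\\\hline
\end{tabular}
\end{center}
In all cases $\max(1,u)\le\alpha\le u+2$, and $\alpha=u+m$ for $u\ge3$. Hence
\begin{equation}\label{mom}
E(\xi_2-x_2)=b_2(\alpha-u)\in[0,2b_2],\qquad 0\le E(\xi_2-x_2)^2-b_2x_2\le6b_2^2.
\end{equation}

Let $f$ be bounded and let $\x$ range over a compact set. The error of the quadratic Taylor polynomial of $f$ at $\x$ is at most $|\y-\x|^2\omega(|\y-\x|)$, with $\omega$ bounded and $\omega(0+)=0$. Its expectation at $\y=\bxi$ is $o(b_1+b_2)$ if the variables $(\xi_j-x_j)^2/b_j$ are uniformly integrable. This holds for $j=2$, since $E(G_a-a)^4=3a^2+6a$. Whenever it holds for $j=1$, \eqref{mom} and $E(\xi_1-x_1\mid\xi_2)=0$ show that $Bias\{\hat f(\x)\}=Ef(\bxi)-f(\x)$ equals
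\begin{equation}\label{taylor}
\tfrac12E(\xi_1-x_1)^2\,\partial_1^2f+b_2\{(\alpha-u)\partial_2f+\tfrac12x_2\partial_2^2f\}+o(b_1+b_2),
\end{equation}
uniformly on the compact set. For fixed $x_2>0$, the expression in braces eventually equals
\[
D_m=m\,\partial_2f+\tfrac12x_2\partial_2^2f .
\]

To integrate \eqref{taylor} we need a dominating function. Let $M\psi(t)$ be the supremum of the averages of $|\psi|$ over compact intervals containing $t$, functions on the half-line being extended by zero. The Hardy--Littlewood theorem states that $\|M\psi\|\le C\|\psi\|$ on $L^2(\Re)$ (Stein, 1970, Chapter I). So the operator $M_j$, which applies $M$ in the $j$th variable, is bounded on $L^2(S)$. We use two inequalities, valid for every $b>0$ (see Appendix A.2). For $\psi\ge0$,
\begin{equation}\label{max}
E\psi(bG_a)\le3M\psi(t)\qquad\text{if }a\ge1\text{ and }|a-1-t/b|\le2.
\end{equation}
For a bounded $C^2$ function $\psi$ on $\Re$ or $[0,\infty)$, and a point $t$ and a square integrable random variable $Y$ in its domain,
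\begin{equation}\label{key}
|E\psi(Y)-\psi(t)|\le\Big\{|EY-t|+b+\frac{2E(Y-t)^2}{|t|+b}\Big\}M\psi^*(t),
\end{equation}
where $\psi^*(s)=|\psi'(s)|+|s\psi''(s)|$. Put $H_j=M_j(|\partial_jf|+|x_j\partial_j^2f|)$. Applying \eqref{key} and \eqref{mom} to $f(x_1,\cdot)$, we get
\begin{equation}\label{split}
|Bias\{\hat f(\x)\}|\le|E\{f(\xi_1,\xi_2)-f(x_1,\xi_2)\}|+15b_2H_2(\x),
\end{equation}
and $H_2\in L^2(S)$ by (ii). As the coordinates move one at a time, no mixed derivative enters.

For the variance, Tonelli's theorem gives
\begin{equation}\label{tonelli}
n\int Var\{\hat f(\x)\}d\x=\int f(\y)\Big\{\int K_\x^2(\y)d\x\Big\}d\y-\|E\hat f\|^2,
\end{equation}
where the last term is $O(1)$ once the bias is bounded in $L^2$. The inner integral involves the gamma density as a function of its shape. With $v=y_2/b_2$, put
\[
p_v(z)=\sqrt v\,g_{\alpha(u)}(v),\qquad u=v+z\sqrt v,
\]
and $p_v(z)=0$ if $u<0$. If $\phi$ is the standard normal density, then (see Appendix A.3)
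\begin{equation}\label{local}
\begin{gathered}
p_v\le1,\qquad p_v\sqrt{v/(u+1)}\le1,\qquad\int p_v\,dz\le4,\\
p_v\to\phi\ \text{ pointwise and in $L^1$ as }v\to\infty .
\end{gathered}
\end{equation}

This already settles $\hat f_1$ and $\hat f_2$, which are not needed in Section \ref{s3}. Here $\sigma^2=b_1$, and $Z$ has a symmetric density $K$ with $k_2=EZ^2$ and $k_3=\int K^2$ finite. Assume $\partial_1^2f\in L^2(S)$ and $\int x_2^{-1/2}f\,d\x<\infty$. By Taylor's formula with integral remainder and \eqref{max}, the first term on the right of \eqref{split} is at most $3k_2b_1M_2M_1\partial_1^2f$. So the remainder in the bias, divided by $b_1+b_2$, is dominated in $L^2$. The inner integral in \eqref{tonelli} is $k_3(b_1b_2y_2)^{-1/2}\int p_v^2dz$, where $\int p_v^2dz$ is at most $4$ and tends to $\int\phi^2=1/(2\sqrt\pi)$. Dominated convergence now gives the MISE as
\[
\|\tfrac12k_2b_1\partial_1^2f+b_2D_m\|^2+\frac{k_3\int x_2^{-1/2}f\,d\x}{2\sqrt\pi\,n\sqrt{b_1b_2}}
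+o\Big(b_1^2+b_2^2+\frac1{n\sqrt{b_1b_2}}\Big),
\]
which agrees with BM on writing $b_1=h^2$ and $b_2=b^2$.

\section{Error expansions for the $NG$ kernels}\label{s3}
Under the law $NG(\mu,\lambda,\alpha,\beta)$, the second coordinate $\xi_2$ is gamma with shape $\alpha$ and rate $\beta$, and the first is conditionally normal with mean $\mu$ and variance $1/(\lambda\xi_2)$. Put $s_j=b_j(|x_j|+b_j)$. The estimators $\hat f_3$ and $\hat f_4$ take $\mu=x_1$, $\lambda=b_2/(s_1s_2)$ and $\beta=1/b_2$. Thus in \eqref{rep}, $Z$ is standard normal and
\[
\sigma^2=s_1r(\xi_2),\qquad r(y_2)=(x_2+b_2)/y_2 .
\]
Let $\hat f$ be either estimator, so that $\alpha\ge2$. Assume
\[
\text{(iii)}\quad x_1\partial_1^2f\in L^2(S)\quad\text{and}\quad V=\frac1{4\pi}\int|x_1|^{-1/2}x_2^{-1/2}f(\x)d\x<\infty .
\]
The first condition says that the coefficient of $b_1^2$ in BM's expansion is finite, and the second is imposed there explicitly. In particular, $f$ is bounded.

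We begin with the bias. Since $g_\alpha(v)/v=g_{\alpha-1}(v)/(\alpha-1)$, for $\psi\ge0$,
\begin{equation}\label{shift}
E\{r(\xi_2)\psi(\xi_2)\}=\rho\,E\psi(b_2G_{\alpha-1}),\qquad\rho=\frac{u+1}{\alpha-1}\le3 .
\end{equation}
So $E(\xi_1-x_1)^2=\rho s_1$. Also $E\,r(\xi_2)^{3/2}=(u+1)^{3/2}\Gamma(\alpha-\frac32)/\Gamma(\alpha)$ is bounded in $u$, which gives the uniform integrability required for \eqref{taylor}. Therefore, locally uniformly in $\x$,
\begin{equation}\label{bias}
Bias\{\hat f(\x)\}=\tfrac12b_1\rho|x_1|\partial_1^2f+b_2\{(\alpha-u)\partial_2f+\tfrac12x_2\partial_2^2f\}+o(b_1+b_2).
\end{equation}
This is $O(b_1+b_2)$ up to the boundary. At every fixed $\x$, including $x_2=0$, we have $\rho\to1$ and recover BM's formulas.

Next apply \eqref{key} to $f(\cdot,\xi_2)$ conditionally on $\xi_2$, and then use \eqref{shift} and \eqref{max}. The first term on the right of \eqref{split} is at most
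\[
b_1E[\{1+2r(\xi_2)\}H_1(x_1,\xi_2)]\le21b_1M_2H_1(\x),
\]
and $M_2H_1\in L^2(S)$ by (ii) and (iii). Hence
\[
\frac{Bias\{\hat f(\x)\}-\frac12b_1|x_1|\partial_1^2f-b_2D_m}{b_1+b_2}
\]
is dominated by a fixed function in $L^2(S)$. By \eqref{bias} it tends to zero wherever $x_2>0$. So it tends to zero in $L^2(S)$, and
\begin{equation}\label{isb}
\int[Bias\{\hat f(\x)\}]^2d\x=\|\tfrac12b_1|x_1|\partial_1^2f+b_2D_m\|^2+o(b_1^2+b_2^2).
\end{equation}

For the variance at a point, we follow Chen (2000) and BM in recognizing the squared kernel as a multiple of a density of the same family. Indeed, $K_\x^2$ is $B$ times the density of $\boldsymbol\eta\sim NG(x_1,2\lambda,2\alpha-\frac12,2\beta)$, where
\begin{equation}\label{B}
B=\frac{\Gamma(2\alpha-\frac12)}{\sqrt\pi\,2^{2\alpha+1/2}\Gamma^2(\alpha)\sqrt{s_1s_2}}
=\frac{\Gamma(\alpha-\frac14)\Gamma(\alpha+\frac14)}{\Gamma^2(\alpha)}\cdot\frac1{4\pi\sqrt{s_1s_2}}
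\end{equation}
by the duplication formula. The last ratio of gamma functions is at least $1$ by log-convexity, and tends to $1$ as $\alpha\to\infty$. As in \eqref{mom} and \eqref{shift}, $E|\boldsymbol\eta-\x|^2=O(s_1+s_2)$. Since $f$ is bounded and continuous and $B\to\infty$,
\begin{equation}\label{var}
Var\{\hat f(\x)\}=\frac{B\,Ef(\boldsymbol\eta)-\{Ef(\bxi)\}^2}n=\frac Bn\{f(\x)+o(1)\},
\end{equation}
locally uniformly in $\x$. This one formula covers BM's four regimes, in which each $|x_j|/b_j$ has a finite or an infinite limit.

For the integrated variance, fix $\y$ with $y_1y_2\ne0$, and put $w=y_1/b_1$ and $v=y_2/b_2$. Substitute $x_1=b_1t$ and $x_2=b_2u$, $u=v+z\sqrt v$, in the inner integral of \eqref{tonelli}. With $r=r(y_2)=(u+1)/v$, we find
\[
W(\y):=\sqrt{b_1b_2|y_1|y_2}\int K_\x^2(\y)d\x=\int_{-\sqrt v}^\infty p_v(z)\,\{r^{-1/2}p_v(z)J(w,r)\}\,dz,
\]
where
\[
J(w,r)=\frac1{2\pi}\sqrt{\frac{|w|}r}\int_{-\infty}^\infty\exp\Big\{-\frac{(t-w)^2}{r(|t|+1)}\Big\}\frac{dt}{|t|+1}.
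\]
Here $J\le1$ always, and $J\to1/(2\sqrt\pi)$ as $|w|\to\infty$ and $r\to1$ (see Appendix A.3). By \eqref{local}, the factor in braces in $W$ is at most $1$, and for each $z$ it tends to $\phi(z)/(2\sqrt\pi)$. Using \eqref{local} again,
\[
W(\y)\le4,\qquad W(\y)\to\frac1{2\sqrt\pi}\int\phi^2=\frac1{4\pi}.
\]
Dominated convergence in \eqref{tonelli} therefore gives
\begin{equation}\label{iv}
\int Var\{\hat f(\x)\}d\x=\frac{V+o(1)}{n\sqrt{b_1b_2}}.
\end{equation}

Adding \eqref{isb} and \eqref{iv}, we arrive at the main result.

\medskip
\noindent\textbf{Theorem.} \emph{Let $f$ satisfy} (i)--(iii)\emph{, let $\hat f$ be $\hat f_3$ $(m=2)$ or $\hat f_4$ $(m=0)$, and let $b_1,b_2\to0$. Then \eqref{bias} and \eqref{var} hold uniformly on compact subsets of $S$, and}
\begin{align*}
MISE(\hat f)&=\int\Big\{\tfrac12b_1|x_1|\partial_1^2f+b_2\big(m\,\partial_2f+\tfrac12x_2\partial_2^2f\big)\Big\}^2d\x\\
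&\quad+\frac1{4\pi n\sqrt{b_1b_2}}\int\frac{f(\x)}{\sqrt{|x_1|x_2}}\,d\x+o\Big(b_1^2+b_2^2+\frac1{n\sqrt{b_1b_2}}\Big).
\end{align*}

The expansions \eqref{bias} and \eqref{var} remain true without (iii) (see Appendix A.4). If $b_1=b_2=b_0$ and $A=\|\frac12|x_1|\partial_1^2f+D_m\|^2>0$, the asymptotic MISE is $Ab_0^2+V/(nb_0)$. Its minimizer and minimum are
\[
b_0=\Big(\frac V{2A}\Big)^{1/3}n^{-1/3},\qquad AMISE_{opt}=\frac3{2^{2/3}}A^{1/3}V^{2/3}n^{-2/3}.
\]

\section{Discussion}\label{s4}
The proof rests on the two bounds $|Bias|\le21b_1M_2H_1+15b_2H_2$ and $W\le4$, which hold for all bandwidths. Because of them, the MISE is determined by limits at fixed points off the axes. The four regimes, the lemma of Brown and Chen, the shrinking strips around the axes and the separate calculation for $\hat f_4$ are no longer needed. The same bounds justify the integration of the remainders.

Two formulas of BM need correction. First, their Appendix A.2 contains the factor $\{1+1/(4\alpha-4)\}^{2\alpha-1}$, which is then dropped although it tends to $\sqrt e$. This accounts for their $1/(4\pi\sqrt e)$. Their optimal bandwidth should be multiplied by $e^{1/6}$ and their optimal AMISE by $e^{1/3}$, while their constants for bounded $x_2/b_2$ agree with \eqref{B}. Second, if the bias of $\hat f_4$ is evaluated at moving points with $x_2/b_2$ bounded, the factor $\rho$ in \eqref{bias} must be kept. For instance, $\rho=2$ at $x_2=3b_2$. This affects neither fixed points nor the MISE.

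\section*{Appendix}
\subsection*{A.1}
On a unit square $Q$, Poincar\'e's inequality gives $\int_Qf^2\le(\int_Qf)^2+\int_Q|\nabla f|^2$. Summing over a tiling of $S$, we get $\|f\|^2\le1+\|\nabla f\|^2<\infty$.

Boundedness is a standard Sobolev argument. If $F$, $\partial_1F$ and $\partial_2^2F$ lie in $L^2(\Re^2)$, the Fourier transform of $F$ is integrable by Plancherel and Cauchy--Schwarz, because
\[
\int\frac{d\tau_1d\tau_2}{1+\tau_1^2+\tau_2^4}=\pi\int\frac{d\tau_2}{\sqrt{1+\tau_2^4}}<\infty .
\]
So $F$ is bounded. Take a smooth $\chi:\Re\to[0,1]$ equal to $0$ on $[-1,1]$ and to $1$ outside $[-2,2]$. By (ii), the argument applies to $\chi(x_2)f(x_1,|x_2|)$. Thus $f$ is bounded on $x_2\ge2$ and, by continuity, on every strip $|x_1|\le L$. If $\partial_1^2f$ is square integrable over $|x_1|\ge1$, the argument with the variables exchanged applies to $\chi(x_1)f(x_1,|x_2|)$, derivatives being taken in the weak sense. Then $f$ is bounded on $S$.

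\subsection*{A.2}
Inequality \eqref{max} is an off-centre form of the usual bound for unimodal kernels (Stein, 1970, Chapter III). For $a\ge1$ we have $g_a\le1$, as $g_1\le1$ and $g_a=g_1*g_{a-1}$ for $a>1$. So the density $q$ of $bG_a$ is at most $1/b$. Each non-empty set $I_c=\{q>c\}$ is an interval containing the mode $b(a-1)$, and lengthening it by at most $2b$ makes it contain $t$. Hence
\[
\int q\psi=\int_0^{1/b}\Big(\int_{I_c}\psi\Big)dc\le M\psi(t)\int_0^{1/b}(|I_c|+2b)dc=3M\psi(t).
\]

For \eqref{key}, put $H=M\psi^*(t)$ and $R(y)=\psi(y)-\psi(t)-(y-t)\psi'(t)$. By continuity $|\psi'(t)|\le H$, and so $|R(y)|\le2|y-t|H$. Multiply $R(y)=\int_t^y(y-s)\psi''(s)ds$ by $t=s+(t-s)$ and integrate the second part by parts. This gives
\[
tR(y)=\int_t^y\{(y-s)\,s\psi''(s)+(t+y-2s)\psi'(s)\}ds .
\]
Both $|y-s|$ and $|t+y-2s|$ are at most $|y-t|$, so $|tR(y)|\le(y-t)^2H$. Consequently
\[
(|t|+b)|R(y)|\le\{(y-t)^2+2b|y-t|\}H\le\{2(y-t)^2+b^2\}H .
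\]
Setting $y=Y$ and taking expectations proves \eqref{key}.

\subsection*{A.3}
Stirling's inequality $\Gamma(a+1)\ge\sqrt{2\pi a}\,(a/e)^a$ gives $g_{a+1}\le(2\pi a)^{-1/2}$. Hence
\[
vg_\alpha(v)=\alpha g_{\alpha+1}(v)\le\sqrt{\alpha/(2\pi)},\qquad g_\alpha\le\sqrt{2/\alpha},
\]
where for $\alpha\le2$ the second bound follows from $g_\alpha\le1$. Since $\alpha\le u+2$, these give the first two inequalities in \eqref{local}. Stirling's formula also gives $p_v(z)\to\phi(z)$.

Let $P_a=P(G_a\le v)$. As a function of $a$, this is the survival function of the continuous Poisson law (Ilienko, 2013). From $g_a'=g_{a-1}-g_a$ we have $g_a(v)=P_{a-1}-P_a$ for $a>1$, so
\[
\int_3^Lg_a(v)da=\int_2^3P_a\,da-\int_{L-1}^LP_a\,da\le1 .
\]
It follows that
\[
\int p_v\,dz=\int_0^\infty g_{\alpha(u)}(v)du\le1+3\max_{1\le a\le5}g_a(v).
\]
The right side is at most $4$ and tends to $1$ as $v\to\infty$. Then, as in Scheff\'e's lemma, $\int|p_v-\phi|=\int p_v-1+2\int(\phi-p_v)_+\to0$. This proves \eqref{local}.

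For $J$ we may take $w>0$. Let $J_+$ and $J_-$ be the contributions of $t>0$ and $t<0$. Substituting $t+1=(w+1)e^{\epsilon s}$, with $\epsilon=\sqrt{r/(w+1)}$, we get
\[
J_+=\frac1{2\pi}\sqrt{\frac w{w+1}}\int_{-\epsilon^{-1}\log(w+1)}^\infty\exp\{-4\epsilon^{-2}\sinh^2(\epsilon s/2)\}ds .
\]
The integrand is at most $e^{-s^2}$ and tends to it as $\epsilon\to0$. So $J_+\le1/(2\sqrt\pi)$, and $J_+$ tends to this value as $w\to\infty$ and $r\to1$. Replacing $t$ by $-t$ shows that $J_-\le J_+$, whence $J\le1$. Finally, for $w\ge1$ we have $(|t|+w)^2/(|t|+1)\ge|t|+w$, so $J_-\le\sqrt{wr}\,e^{-w/r}\to0$.

\subsection*{A.4}
This part is not used in the Theorem. Assume only (i) and (ii), and let $\x$ range over a compact set on which $|x_1|\le L-1$. Split $f$ into $\tilde f(\y)=\chi(y_1/L)f(\y)$ and $f-\tilde f$. The latter is bounded by A.1 and agrees with $f$ near $\x$, so its integrals against $K_\x$ and $K_\x^2$ have the expansions found in Section \ref{s3}.

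For $\tilde f$, note that $\int f^2(y_1,y_2)dy_1\le2\|f\|\,\|\partial_2f\|$ for every $y_2$, and that $\tilde f$ vanishes unless $|y_1-x_1|\ge1$. The $N(0,\sigma^2)$ density at $t$ is at most $C\min(\sigma^3t^{-4},|t|^{-1})$. Cauchy--Schwarz in $y_1$ therefore gives
\[
\int K_\x\tilde f\le C\,E\sigma^3=O(b_1^{3/2}),\qquad
\int K_\x^2\tilde f\le\frac C{b_2}\max g_\alpha=O(s_2^{-1/2})=o(B).
\]
Both terms are absorbed in the remainders of \eqref{bias} and \eqref{var}.

\begin{thebibliography}{99}
\bibitem{bm} Bandyopadhyay, U. and Modak, S. (2018), \emph{Bivariate density estimation using normal-gamma kernel with application to astronomy}, arXiv:1801.08300.
\bibitem{br} Bouezmarni, T. and Rombouts, J. V. K. (2010), \emph{Nonparametric density estimation for multivariate bounded data}, Journal of Statistical Planning and Inference, \textbf{140}, 139--152.
\bibitem{bc} Brown, B. M. and Chen, S. X. (1999), \emph{Beta-Bernstein smoothing for regression curves with compact support}, Scandinavian Journal of Statistics, \textbf{26}, 47--59.
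\bibitem{c} Chen, S. X. (2000), \emph{Probability density function estimation using gamma kernels}, Annals of the Institute of Statistical Mathematics, \textbf{52}, 471--480.
\bibitem{dt} Ditzian, Z. and Totik, V. (1987), \emph{Moduli of Smoothness}, Springer, New York.
\bibitem{i} Ilienko, A. (2013), \emph{Continuous counterparts of Poisson and binomial distributions and their properties}, arXiv:1303.5990.
\bibitem{kl} Kabgani, A. and Lotfian, E. (2026), \emph{Weak-curvature AMISE and plug-in bandwidth selection for kernel density estimation}, arXiv:2605.20550.
\bibitem{ks} Kokonendji, C. C. and Som\'e, S. M. (2018), \emph{On multivariate associated kernels to estimate general density functions}, Journal of the Korean Statistical Society, \textbf{47}, 112--126.
\bibitem{o} Ouimet, F. (2026), \emph{Minimax properties of gamma kernel density estimators under $L^p$ loss and $\beta$-H\"older smoothness of the target}, arXiv:2602.10103.
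\bibitem{s} Stein, E. M. (1970), \emph{Singular Integrals and Differentiability Properties of Functions}, Princeton University Press, Princeton.
\bibitem{wj} Wand, M. P. and Jones, M. C. (1995), \emph{Kernel Smoothing}, Chapman and Hall, London.
\end{thebibliography}
\end{document}
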